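# HOW MANY EIGENVALUES CAN BE ESTIMATED FROM $n$ GAUSSIAN CURVES?

Claude

*Autonomous unpublished manuscript*

Inference for eigenvalues in functional principal component analysis is usually confined to the leading components. We determine the minimax relative error for the $r$th eigenvalue, up to constant factors, for all $r$ and all sample sizes $n$. The curves are i.i.d., Gaussian and completely observed, the eigenfunctions are unknown and unrestricted, and the eigenvalue spacings are of order $j^{-a-1}$ for a given $a>1$. The error is $n^{-1/2}$ for $r\le\sqrt n$, it is $r/\{n\log(er^2/n)\}$ for $\sqrt n<r\le n$, and it is $\min\{1,(r/n)^{a/2}/\log(en)\}$ for $r>n$. Thus the $r$th eigenvalue can be estimated with vanishing relative error if and only if $r=o\{n(\log n)^{2/a}\}$, although the empirical covariance operator has rank $n$. The same rate governs the two sample test for equality of the $r$th eigenvalues.

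**1. Introduction.** Let $X_1,\dots,X_n\in L^2[0,1]$ be i.i.d. random functions whose covariance operator $\Gamma$ has eigenvalues $\lambda_1>\lambda_2>\cdots$ and eigenfunctions $\gamma_1,\gamma_2,\dots$. Functional principal component analysis (FPCA) estimates these by their empirical counterparts. Benko, Härdle and Kneip (2009) base this analysis on the $n\times n$ matrix of scalar products of the curves. They also formulate the two sample hypotheses $\lambda_r^{(1)}=\lambda_r^{(2)}$, $r=1,2,\dots$, and justify a bootstrap test for each fixed $r$. As they point out, the spacings shrink when $r$ grows, so that only a limited number of components can be analyzed. We ask where this limit lies for eigenvalues if any method at all may be used.

For fixed $r$ the asymptotic theory goes back to Dauxois, Pousse and Romain (1982). Growing indices are treated by Hall and Hosseini-Nasab (2006) and by Jirak and Wahl (2023). Under polynomial decay the latter expansions reach $r\approx\sqrt n$, up to logarithms. At that point the sampling error of an eigenvalue is as large as its distance from its neighbors. Minimax results for eigenfunctions and eigenspaces of growing index are given by Wahl (2020) and Yan and Yao (2026). Holzmann and Wilk (2026) obtain a minimax rate for eigenvalues of discretely observed curves which does not depend on the index. A bound of that kind is no longer informative once $\lambda_r$ falls below it.

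A different line of work recovers the spectral distribution of a large covariance matrix. El Karoui (2008) and Ledoit and Wolf (2015) invert the Marchenko–Pastur equation, and Koltchinskii (2024) estimates smooth trace functionals. Closest to our question are Kong and Valiant (2017), who show that a bounded spectrum can be recovered in average error from fewer observations than dimensions. In FPCA the eigenvalues extend over infinitely many scales, and a small eigenvalue has to be found in the presence of many larger ones. To our knowledge, the optimal relative error has not been determined beyond the perturbative range.

We solve this problem for completely observed Gaussian curves with unknown eigenfunctions and with spacings $\lambda_j-\lambda_{j+1}\asymp j^{-a-1}$, $a>1$. The minimax relative error is of order

$$
\varepsilon_{n,r}=\begin{cases}
n^{-1/2}, & r\le\sqrt n,\\[2pt]
\dfrac{r}{n\log(er^2/n)}, & \sqrt n<r\le n,\\[8pt]
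\min\Big\{1,\dfrac{(r/n)^{a/2}}{\log(en)}\Big\}, & r>n.
\end{cases}\tag{1}
$$

For spectra like that of Brownian motion, $a=2$, and the limit of consistent estimation is $n\log n$.

Section 2.1 defines the estimator. Its analysis combines Gaussian integration by parts and the Poincaré inequality, as in Pastur and Shcherbina (2011), with analytic continuation. The reduction of spectral deconvolution to deconvolution of a Cauchy kernel appears in Arizmendi, Tarrago and Vargas (2020). Section 2.2 states the main theorem. Its lower bound uses moment matching, in the tradition of Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2019). Their product priors are not available here, because all components are coupled through the unknown eigenfunctions. Section 2.3 supplies two total variation inequalities which take their place. Section 3 treats two samples.

**2. Eigenvalues of high order and one sample inference.** Fix $a>1$ and $L>1$. Let $\mathcal E$ be the set of sequences $\lambda_j\downarrow0$ with

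$$
L^{-1}\le\frac{\lambda_j-\lambda_{j+1}}{j^{-a}-(j+1)^{-a}}\le L,\qquad j=1,2,\dots.\tag{2}
$$

This is a two-sided form of the spacing condition of Hall and Horowitz (2007). It implies $L^{-1}\le j^a\lambda_j\le L$ and $\log(\lambda_j/\lambda_{j+1})\asymp1/j$.

ASSUMPTION 1. $X_1,\dots,X_n$ are i.i.d. centered Gaussian elements of $L^2[0,1]$. Their covariance operator has eigenvalues $\lambda\in\mathcal E$ and an arbitrary unknown orthonormal system of eigenfunctions.

An unknown mean costs one observation, since orthogonal contrasts turn $n+1$ curves into $n$ independent centered ones.

2.1. *Estimation of eigenvalues.* Let $M=(\langle X_i,X_k\rangle)_{i,k\le n}$, and let $\hat\lambda_1,\dots,\hat\lambda_n$ be the eigenvalues of $M/n$. For $w=x+i\varphi$ with $0<\varphi<2\pi$ define, using the principal logarithm,

$$
H_\lambda(w)=\sum_{j\ge1}\log(1-\lambda_je^{-w}),\qquad \hat H(w)=\sum_{j\le n}\log(1-\hat\lambda_je^{-w}).
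$$

As $\varphi\downarrow0$, $\pi^{-1}\operatorname{Im}H_\lambda$ approaches the counting function $\mathcal N_\lambda(x)=\#\{j:\lambda_j>e^x\}$ at its continuity points. The law of $M$ does not involve the eigenfunctions. We may therefore put

$$
\bar H_\lambda=\mathrm E_\lambda\hat H,\qquad v_\lambda(w)=w-\log\{1+\bar H_\lambda'(w)/n\}.
$$

For a large constant $C_0=C_0(a,L)$ and sufficiently large $n$, set

$$
r_*=\min\Big\{r,\Big\lfloor\frac n{100C_0}\Big\rfloor\Big\},\quad x_*=-a\log r_*,\quad \eta=C_0\max\Big\{\frac{r_*}n,\frac1{\sqrt n}\Big\},\quad\sigma=C_0^{-1/4}.
$$

Let $\mathcal R_1=\{x+i\varphi:|x-x_*|\le\log L+9,\ 2\eta\le\varphi\le3\}$. Call a candidate spectrum $\nu\in\mathcal E$ *accepted* if

$$
\varphi\,|\hat H(w)-\bar H_\nu(w)|\le\sigma\,|v_\nu(w)-\log\nu_{r_*}|\qquad\text{for all }w\in\mathcal R_1.\tag{3}
$$

The estimator $\tilde\lambda_r$ is the supremum of $\nu_r$ over the accepted candidates. If there are none, or if $n$ is below a constant depending on $a$ and $L$, put $\tilde\lambda_r=r^{-a}$.

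2.2. *The optimal rate.* We measure the error by $|\log(\tilde\lambda_r/\lambda_r)|$, which is equivalent to the relative error on the range allowed by (2). We write $\mathrm{TV}$ for total variation distance.

THEOREM 1. *Under Assumption 1 there are $c,C>0$, depending only on $a$ and $L$, such that the following holds for all $n,r\ge1$.*

(i) *For every admissible $\Gamma$, $\;P\{|\log(\tilde\lambda_r/\lambda_r)|\le C\varepsilon_{n,r}\}\ge3/4$.*

(ii) *There are $\lambda^0,\lambda^1\in\mathcal E$ with $|\log(\lambda^1_r/\lambda^0_r)|\ge2c\,\varepsilon_{n,r}$, and a prior on the eigenfunctions, such that the two resulting laws of the sample have $\mathrm{TV}\le1/4$. Hence every estimator has error at least $c\,\varepsilon_{n,r}$ with probability at least $3/8$ for some admissible $\Gamma$.*

*In particular, $\lambda_r$, $r=r_n$, can be estimated with uniformly vanishing relative error if and only if $r_n=o\{n(\log n)^{2/a}\}$.*

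All proofs are collected in the Appendix.

The form of (1) can be understood as follows. For $\sqrt n\ll r\le n$, sampling blurs the spectrum over a window of relative width $r/n$. This window contains about $r^2/n$ eigenvalues, and deconvolution gains the logarithm of this number. For $r>n$ the data reveal about $\log n$ moments of the spectrum below $\lambda_n$. Polynomials of that degree on $[0,\lambda_n]$ have relative resolution $(\lambda_n/\lambda_r)^{1/2}/\log n$ at $\lambda_r$.

REMARK. The estimator uses $a$ and $L$, and no claim is made about its computational cost. The upper bound does not cover non-Gaussian or discretely observed curves. The lower bound depends on the eigenfunctions being unknown: if they were known, the rate would be $n^{-1/2}$ for every $r$.

2.3. *Indistinguishable spectra.* The next theorem does not require (2). Part (i) concerns a cluster of eigenvalues, and part (ii) concerns eigenvalues beyond the rank of the sample.

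THEOREM 2. *There are absolute constants $c_0,C,m_0>0$ with the following properties.*

(i) *Let $m_0\le m\le n$, $1\le K\le\sqrt m$ and $0\le h\le c_0\sqrt{m/n}$. Let $B_0,B_1$ be symmetric $m\times m$ matrices of norm at most one, and put $\delta=m^{-1}\max_{k\le K}|\operatorname{tr}B_0^k-\operatorname{tr}B_1^k|$. Draw $U$ from Haar measure on $O(m)$, and then draw $n$ independent $N(0,U(I-hB_t)^{-1}U^\top)$ vectors. Their joint laws $P_t$ satisfy*

$$\mathrm{TV}(P_0,P_1)\le Cm^2(\delta+2^{-K}).$$

(ii) *Let $1\le K<n$ and $\alpha_1,\dots,\alpha_{20n}\ge1$. Let $u_j:[0,1]\to[0,1]$ be finitely many $C^1$ functions. With independent $N(0,I_n)$ vectors $g_j,g_j'$, let $P_t$ be the law of*

$$W_t=\sum_{j\le20n}\alpha_jg_jg_j^\top+c_0\sum_ju_j(t)g_j'g_j'^\top .$$

*Then*

$$
\mathrm{TV}(P_0,P_1)\le n^{3/2}\int_0^1\Big\{\max_{k\le K}\Big|\frac d{dt}\sum_ju_j^k\Big|+2^{-K}\sum_j|\dot u_j|\Big\}\,dt.
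$$

Part (i) rests on loop equations. The contraction argument is a finite-dimensional variant of those of Collins, Guionnet and Maurel-Segala (2009) and Chatterjee (2019). Part (ii) uses the Fourier transform of the square root of a Wishart density, a device of Chételat and Wells (2019).

**3. Two sample inference.** Consider independent samples of sizes $n_1,n_2$, whose eigenfunctions may differ, and put $n=\min(n_1,n_2)$. We test

$$H_0:\lambda_r^{(1)}=\lambda_r^{(2)}\qquad\text{against}\qquad H_1:|\log(\lambda_r^{(1)}/\lambda_r^{(2)})|\ge\Delta.$$

THEOREM 3. *Let both samples satisfy Assumption 1, let $r\ge1$ and let $0<\alpha<1$.*

(i) *If $\Delta\ge C(a,L,\alpha)\,\varepsilon_{n,r}$, there is a test with both error probabilities uniformly at most $\alpha$.*

(ii) *If $0<\Delta\le c(a,L)\,\varepsilon_{n,r}$, the maximal error probabilities of every test add up to at least $3/4$.*

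## APPENDIX: MATHEMATICAL PROOFS

Constants in $\lesssim$ and $\asymp$ depend only on $a$ and $L$. Until $C_0$ has been fixed, they do not depend on $C_0$. Operator and Hilbert–Schmidt norms are denoted by $\|\cdot\|$ and $\|\cdot\|_2$.

We use three facts about a standard Gaussian $k\times n$ matrix $G$; see Davidson and Szarek (2001) and Chen and Dongarra (2005).

- For $k\ge n$, its singular values lie within $\sqrt n+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$.
- For $\Lambda\ge0$, $\|\Lambda^{1/2}G\|\le(\operatorname{tr}\Lambda)^{1/2}+2(n\|\Lambda\|)^{1/2}$ with probability at least $1-e^{-n/2}$.
- For $k=20n$, $P\{s_{\min}(G)\le t\sqrt n\}\le(Ct)^{19n+1}$.

We also use the two-constants theorem. If a holomorphic function is bounded by $1$ in a domain, and by $\delta$ on a part of the boundary with harmonic measure $p$ at some point, then it is bounded by $\delta^p$ at that point.

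For $\lambda\in\mathcal E$ put

$$
S_\lambda(x,\varphi)=\sum_j\frac1{\sinh^2\{(\log\lambda_j-x)/2\}+\varphi^2},\qquad
V_\lambda(x,\varphi)=(1-\varphi\partial_\varphi)\operatorname{Im}H_\lambda(x+i\varphi).
$$

LEMMA A. *Let $J=e^{-x/a}\gtrsim1$. For $0<\varphi\lesssim1$,*

$$S_\lambda(x,\varphi)\lesssim J/\varphi+\varphi^{-2},\qquad\sum_j\frac{\lambda_j}{\lambda_j+e^x}\lesssim J.\tag{4}$$

*At $x+i\varphi$ with $0<\varphi\le\pi$,*

$$|H_\lambda''|\lesssim S_\lambda,\qquad|\operatorname{Im}H_\lambda'|\lesssim\varphi S_\lambda,\qquad|V_\lambda-\pi\mathcal N_\lambda|\lesssim\varphi^2S_\lambda.\tag{5}$$

*If also $\varphi\gtrsim1/J$, then $|H_\lambda|\lesssim J$.*

PROOF. Put $u_j=\log\lambda_j-x$. There are $O(J)$ indices with $|u_j|\le1$, and these $u_j$ have spacings $\asymp1/J$. Moreover, $\sum_je^{-|u_j|}\lesssim J$ and $\sum_{u_j>1}u_j\lesssim J$. This gives (4). It also gives the last assertion, since for $|u_j|\le1$ the $j$th term of $H_\lambda$ is $\lesssim1+\log^+\{1/(|u_j|+\varphi)\}$.

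The $j$th term $f$ of $H_\lambda$ satisfies

$$|f''|=\tfrac14\{\sinh^2(u_j/2)+\sin^2(\varphi/2)\}^{-1},\qquad\operatorname{Im}f'=-|f''|\sin\varphi,\qquad|f'|\lesssim1/\varphi.$$

The first two bounds in (5) follow. The function $(1-\varphi\partial_\varphi)\operatorname{Im}f$ is bounded, and its $\varphi$-derivative is at most $\varphi|f''|$ in modulus. For $u_j\ne0$ it tends to $\pi1\{u_j>0\}$ as $\varphi\downarrow0$. This yields the third bound. $\square$

Let $\mathcal R_0=\{|x-x_*|\le\log L+10,\ \eta\le\varphi\le\pi\}$, and let $n$ be so large that $\eta\le1/100$. Define

$$\Phi_\lambda(w,v)=H_\lambda(v)+n\{e^{w-v}-1-(w-v)\}.$$

LEMMA B. *If $C_0$ is large, then for $w=x+i\varphi\in\mathcal R_0$ and $v=v_\lambda(w)$,*

$$|v-w|+|v_\lambda'(w)-1|\lesssim1/C_0,\qquad0\le\operatorname{Im}v-\varphi\lesssim\eta/C_0,\tag{6}$$

$$\mathrm E|\hat H(w)-\bar H_\lambda(w)|^2\lesssim\frac\eta{C_0\varphi},\tag{7}$$

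$$|\partial_v\Phi_\lambda(w,v)|\lesssim\frac\eta{C_0\varphi^2},\qquad|\operatorname{Im}\{\Phi_\lambda(w,v)-\bar H_\lambda(w)\}|\lesssim\frac1{C_0}.\tag{8}$$

PROOF. Write $M/n=Y^\top Y$ and $\hat\Gamma=YY^\top$, where $Y=\Lambda^{1/2}G/\sqrt n$, $\Lambda=\operatorname{diag}(\lambda_j)$ and $G$ is standard Gaussian. The Gaussian identities below pass to infinitely many rows by truncation. Put $z=e^w$, $t=|z|$, $R=(M/n-z)^{-1}$, $s=n^{-1}\operatorname{tr}R$ and

$$Q=\sum_j\frac{t\hat\lambda_j}{|z-\hat\lambda_j|^2},\qquad Q_0=\sum_j\frac{\hat\lambda_j}{\hat\lambda_j+t}.$$

Concavity of this last trace function and (4) give $\mathrm EQ_0\lesssim r_*$. Since $|z-l|\gtrsim\varphi(l+t)$ for $l\ge0$, we have $|\bar H_\lambda'|/n\lesssim r_*/(n\varphi)\le1/C_0$. Hence $v$ is well defined and $|v-w|\lesssim1/C_0$. Furthermore,

$$e^v=-1/\mathrm Es,\qquad\operatorname{Im}\bar H_\lambda'=-\sin\varphi\;\mathrm EQ,\qquad|\bar H_\lambda''|\le\mathrm EQ.\tag{9}$$

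In particular, $\varphi\le\operatorname{Im}v\le\pi$.

Split $G$ and $Y$ into their first $r_*$ rows $G_1,Y_1$ and the remaining rows $G_2,Y_2$. Except on an event of probability $O(e^{-cn})$, we have $G_1G_1^\top\ge n/4$ and $\|Y_2\|^2\lesssim t$. For a vector $u=(u_1,u_2)$ we then get

$$\|\Lambda^{1/2}u_1\|\le2\|Y_1^\top u_1\|\le2\|Y^\top u\|+2\|Y_2\|\|u\|,$$

and therefore $\Lambda\lesssim\hat\Gamma+t$.

Let $b$ be a bounded diagonal operator. The gradients of $\hat H$ and of $\operatorname{tr}(bYRY^\top)$ with respect to $G$ are

$$2n^{-1/2}\Lambda^{1/2}YR\qquad\text{and}\qquad-2n^{-1/2}z\Lambda^{1/2}(\hat\Gamma-z)^{-1}bYR.$$

When $\Lambda\lesssim\hat\Gamma+t$, their squared norms are $\lesssim(Q+Q_0)/n$ and $\lesssim\|b\|^2Q/(n\varphi^2)$. On the exceptional event these bounds hold with an extra factor $n^a$, and always $Q+Q_0\lesssim n^2$. The Gaussian Poincaré inequality thus gives

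$$\operatorname{Var}\hat H\lesssim\frac{\mathrm EQ+r_*}n,\qquad\operatorname{Var}\operatorname{tr}(bYRY^\top)\lesssim\|b\|^2\,\frac{\mathrm EQ+1}{n\varphi^2}.\tag{10}$$

For the $j$th row $y_j$ of $Y$, put $q_j=y_j^\top Ry_j$. Integration by parts yields

$$\mathrm Eq_j=\lambda_j\mathrm E\{s-sq_j-n^{-1}y_j^\top R^2y_j\}.$$

Write $s=\mathrm Es+(s-\mathrm Es)$, solve for $\mathrm Eq_j$ and sum, using $\sum_jq_j=-\hat H'$. With $b=\operatorname{diag}\{\lambda_j/(e^v-\lambda_j)\}$ we obtain

$$\bar H_\lambda'(w)-H_\lambda'(v)=e^v\,\mathrm E\{(s-\mathrm Es)\operatorname{tr}(bYRY^\top)\}+n^{-1}e^v\,\mathrm E\operatorname{tr}(bYR^2Y^\top).$$

Here $\|b\|\lesssim1/\varphi$, $zs=n^{-1}\operatorname{tr}(YRY^\top)-1$ and $n\varphi^2\ge C_0^2$. By (10),

$$|\bar H_\lambda'(w)-H_\lambda'(v)|\lesssim(\mathrm EQ+1)/(n\varphi).\tag{11}$$

For $\varphi\le\pi/2$, take imaginary parts and use (4), (5) and (9). This gives

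$$\mathrm EQ\lesssim r_*/\varphi+\varphi^{-2}+C_0^{-2}(\mathrm EQ+1),$$

and the last term can be absorbed. For $\varphi\ge\pi/2$ we have $Q\lesssim Q_0$. In both cases

$$(\mathrm EQ+r_*)/n\lesssim\eta/(C_0\varphi).$$

Now (9) gives the rest of (6), and (10) gives (7). Since $\partial_v\Phi_\lambda(w,v)=H_\lambda'(v)-\bar H_\lambda'(w)$, (11) gives the first part of (8).

Finally, $\partial_w\Phi_\lambda(w,v)=\bar H_\lambda'(w)$. The derivative of $\Phi_\lambda(w,v_\lambda(w))-\bar H_\lambda(w)$ is therefore $\partial_v\Phi_\lambda\cdot v_\lambda'$. This function is real on $\varphi=\pi$, and vertical integration completes the proof. $\square$

LEMMA C. *Let $\lambda,\nu\in\mathcal E$, $F=H_\lambda-H_\nu$, $1/r\le\varphi_1\le1$ and $0<\delta\le1/2$. Suppose that $|\operatorname{Im}F|\lesssim\delta r\varphi_1$ on $\{|x-\log\lambda_r|\le2\varphi_1,\ \varphi_1/2\le\varphi\le2\varphi_1\}$. Then*

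$$|\log(\nu_r/\lambda_r)|\lesssim1/r+\varphi_1/\log(1/\delta).$$

PROOF. Put $x_r=\log\lambda_r$. Interior estimates for harmonic functions give $|V_\lambda-V_\nu|\lesssim\delta r\varphi_1$ and $|F''|\lesssim\delta r/\varphi_1$ on the segment $|x-x_r|\le\varphi_1$, $\varphi=\varphi_1$.

For $1/r\le y<\varphi_1$, consider the rectangle with this top side and with bottom side at height $y/2$. On it $|F''|\lesssim r/y$ by Lemma A. The top side has harmonic measure $\gtrsim y/\varphi_1$ at $x_r+iy$. Hence

$$y|F''(x_r+iy)|\lesssim r\,\delta^{cy/\varphi_1}.$$

The left side bounds $|\partial_y(V_\lambda-V_\nu)(x_r,y)|$. Integrating down to $y=1/r$ and applying (4) and (5) there, we get

$$|\mathcal N_\lambda(x_r)-\mathcal N_\nu(x_r)|\lesssim1+r\varphi_1/\log(1/\delta).$$

By (2), the left side is at least $cr|\log(\nu_r/\lambda_r)|-2$. $\square$

PROOF OF THEOREM 1(i). The error never exceeds $2\log L$, so we may take $n$ large.

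*Step 1: the true spectrum is accepted.* By (6), $|v_\lambda(w)-\log\lambda_{r_*}|$ is at least $\varphi$ and varies by a bounded factor on the disc of radius $\varphi/30$ about $w\in\mathcal R_1$. The integral of its inverse square over a horizontal section of $\mathcal R_0$ is $\lesssim1/\varphi$. The mean value inequality and (7) give

$$
\mathrm E\sup_{\mathcal R_1}\frac{\varphi^2|\hat H-\bar H_\lambda|^2}{|v_\lambda-\log\lambda_{r_*}|^2}
\lesssim\iint_{\mathcal R_0}\frac{\mathrm E|\hat H-\bar H_\lambda|^2}{|v_\lambda-\log\lambda_{r_*}|^2}\,dx\,d\varphi\lesssim\frac1{C_0}.
$$

Thus $\lambda$ fails (3) with probability $\lesssim C_0^{-1/2}$. It remains to compare $\lambda$, when accepted, with any other accepted $\nu$.

*Step 2: comparison of the transforms.* Put

$$F=H_\lambda-H_\nu,\qquad d=|\log(\nu_{r_*}/\lambda_{r_*})|,\qquad\vartheta(v)=\frac{|v-\log\lambda_{r_*}|+d}{\operatorname{Im}v}\ge1.$$

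We claim that

$$|\operatorname{Im}F(v)|\lesssim\sigma\vartheta(v)\tag{12}$$

whenever $|\operatorname{Re}v-x_*|\le\log L+7$, $4\eta\le\operatorname{Im}v\le5/2$ and $\sigma\vartheta(v)\le1$.

By (6), $w\mapsto v+w-v_\lambda(w)$ is a contraction of $\mathcal R_0$. Its fixed point $w=x+i\varphi$ satisfies $v_\lambda(w)=v$ and $\varphi\asymp\operatorname{Im}v$, and the disc of radius $\varphi/30$ about $w$ lies in $\mathcal R_1$. Let $\kappa=|v-v_\nu(w)|$. On this disc, (3) gives

$$|\bar H_\lambda-\bar H_\nu|\lesssim\sigma(\vartheta+\kappa/\varphi).$$

Cauchy's estimate and the definition of $v_\lambda$ imply $\kappa\lesssim\sigma(\vartheta+\kappa/\varphi)/(n\varphi)$. As $n\varphi^2\ge C_0^2$, it follows that $\kappa\lesssim1/(n\varphi)$ and $|\bar H_\lambda(w)-\bar H_\nu(w)|\lesssim\sigma\vartheta$.

Between $v$ and $v_\nu(w)$ we have $|\partial_v^2\Phi_\nu|\lesssim n$ by Lemma A. Hence, by (8),

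$$|\Phi_\nu(w,v)-\Phi_\nu(w,v_\nu(w))|\lesssim\kappa/\varphi+n\kappa^2\lesssim C_0^{-2}.$$

Since $F(v)=\Phi_\lambda(w,v)-\Phi_\nu(w,v)$, the second part of (8) proves (12).

*Step 3: the case $r=r_*$.* Let $C_1\ge1+2\log L$, and suppose that $d\ge10C_1\eta$. Put $\varphi=d/C_1$, and let $I$ be the interval between $\log\lambda_r$ and $\log\nu_r$. Inside $I$ the difference $\mathcal N_\lambda-\mathcal N_\nu$ is a nonzero integer, and by (2) its average modulus is $\gtrsim1+rd$.

Separating the eigenvalues with $|\log(\lambda_j/\lambda_r)|\le2d$ from the others, we find

$$\frac1d\int_I\varphi^2S_\lambda(x,\varphi)\,dx\lesssim\varphi d\,S_\lambda(\log\lambda_r,d)\lesssim\frac{1+rd}{C_1}.$$

The same holds for $\nu$. If $\sigma C_1$ is small, (12) and interior estimates give $|V_\lambda-V_\nu|(x,\varphi)\lesssim\sigma C_1$ for $x\in I$. By (5),

$$1+rd\lesssim\sigma C_1+(1+rd)/C_1.$$

This is false if first $C_1$ and then $C_0$ are chosen large. We fix them so, and conclude that $d\le10C_1\eta$. This is the assertion for $r\le\sqrt n$. For $r>\sqrt n$, (12) allows us to apply Lemma C with $\varphi_1=10\eta$ and $\delta=1/(r\varphi_1)$, which gives $d\lesssim\varepsilon_{n,r}$.

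*Step 4: the case $r>r_*$.* Now $r_*\asymp n$, and we may assume that $r\le n(\log n)^{2/a}$. Put $x_1=x_*+\log L+5$. Near the segment $\{x_1+i\varphi:1\le\varphi\le2\}$, the function $\vartheta$ is bounded independently of $C_0$, so (12) applies. There is therefore a real constant $F_0$ with $|F-F_0|\lesssim1$ on the segment, and $|F_0|\lesssim n$ by Lemma A.

By Lemma A and reflection in $\varphi=\pi$, the function $e^{v/a}\{F(v)-F_0\}$ is $O(1)$ on the half strip

$$\{x\le x_1,\ 1/n\le\varphi\le2\pi-1/n\}.$$

On the segment it is $O(1/n)$. At points with $x\le x_1-1$ and $1/2\le\varphi\le2$, the segment has harmonic measure $\gtrsim e^{-k(x_1-x)}$, where $k=\pi/(2\pi-2/n)$. To see this, compare with $e^{k(x-x_1)}\sin\{k(\varphi-1/n)\}$ on the line $x=x_1-1$ and use the maximum principle.

For $|x-\log\lambda_r|\le2$ this harmonic measure is $\gtrsim(n/r)^{a/2}$. At such points $|\operatorname{Im}F|\lesssim r\delta$ with $\log(1/\delta)\asymp(n/r)^{a/2}\log n$. If $\delta>1/2$, then $\varepsilon_{n,r}\gtrsim1$ and there is nothing to prove. Otherwise apply Lemma C with $\varphi_1=1$. $\square$

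PROOF OF THEOREM 1(ii). We use Theorem 2, which is proved below. A pair that is indistinguishable from $n$ curves remains so from fewer curves, so we may take $n$ large. Let $\lambda^0_j=j^{-a}$.

If $r^2/n$ is bounded by a constant, keep the eigenfunctions fixed and multiply $\lambda_r^0$ by $1+c/\sqrt n$. For small $c$ this preserves (2), and the Kullback–Leibler divergence is $O(c^2)$. We may thus assume that $r^2/n$ exceeds a large constant.

*Step 1: a window of indices.* Let $n_*=C_*n$, where the integer $C_*\ge20$ satisfies $c_0(C_*/20)^a\ge1$. We parametrize a range of real indices $y$ by $x=-\cos\theta$, $0\le\theta\le\pi$.

- Case A, $r<2n_*$. Put $h=c_1r/n$ with $c_1$ small, and $y=r(1-hx)^{1/a}$. Let $m\asymp hr$ be the number of integers in this range.
- Case B, $r\ge2n_*$. Put $y=n_*\{(1+x)/2\}^{-1/a}$ and $m=n_*$.

Let $K=\lceil5\log m\rceil$, and let $\theta_0$ correspond to $y=r$. In Case A, $\theta_0=\pi/2$. In Case B, $\theta_0\le\pi/2$ and $\theta_0\asymp(n/r)^{a/2}$.

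We may assume that $K\sin\theta_0\ge2$. Otherwise we increase $n$ until this first holds. At that point we are still in Case B, and $\varepsilon_{n,r}\asymp1$.

*Step 2: a perturbation.* Define

$$
T(\theta)=\sum_{u=\theta\pm\theta_0}\Big\{\frac{\sin(Ku/2)}{K\sin(u/2)}\Big\}^{20}\cos(12Ku),\qquad
D=A\Big(\frac{\sin\theta}{\sin\theta_0}\Big)^{11}T(\theta).
$$

Here $A=c_2m/K$ in Case A, and $A=c_2r/(K\theta_0)$ in Case B. The even trigonometric polynomial $T$ has all its frequencies between $2K$ and $22K$, and $T(\theta_0)\ge1/2$. Since $K>12$,

$$\int_{-1}^1p(x)D\,dx=0\qquad\text{for all polynomials $p$ of degree at most }K.\tag{13}$$

Let $\varrho=1+K|\theta-\theta_0|$. Then $|T|+|T'|/K\lesssim\varrho^{-20}$ and $\theta/\theta_0\le\varrho$. In Case A this gives $|dD/d\theta|\lesssim AK\sin\theta$, while $|dy/d\theta|\asymp m\sin\theta$. In Case B,

$$|dD/d\theta|\lesssim AK\varrho^{-9}\cos(\theta/2),\qquad|dy/d\theta|\gtrsim(r/\theta_0)\varrho^{-3}\cos(\theta/2).$$

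Regard $D$ as a function of $y$, equal to zero outside the window. In both cases $|D'(y)|\lesssim c_2$, and hence $|D(y)|\lesssim c_2y$.

For $0\le t\le1$, let $y_t(u)$ solve $y+tD(y)=u$, and put $\lambda_j^t=y_t(j)^{-a}$. Both $y_t(u)/u$ and $y_t'(u)$ equal $1+O(c_2)$, so $\lambda^t\in\mathcal E$ for small $c_2$. Also $|y_1(r)-r|\ge|D(r)|/2\ge A/4$. Thus

$$|\log(\lambda_r^1/\lambda_r^0)|\gtrsim A/r\asymp\varepsilon_{n,r}.$$

*Step 3: moments are almost preserved.* For $j$ in the window, let $x_j(t)$ correspond to $y_t(j)$. We claim that, for every polynomial $p$ of degree at most $K$ with $|p|\le1$ on $[-1,1]$,

$$\Big|\frac d{dt}\sum_jp(x_j(t))\Big|\lesssim K^Cm^{-3}.\tag{14}$$

Put $f(y)=p(x(y))$. The derivative in (14) equals $\sum_jg(j)$, where

$$g(u)=-\frac{f'(y)D(y)}{1+tD'(y)}\quad\text{at }y=y_t(u),$$

and $g=0$ outside the window. By (13), $\int g\,du=-\int f'D\,dy=0$.

As a function of $x$, $D/m$ is $(1-x^2)^{11/2}$ times a polynomial of degree $O(K)$ which is bounded by $K^C$. By Markov's inequality for polynomials, $D/m$ and $p$ have $C^5$ norms $\lesssim K^C$. The first five derivatives of $x$ with respect to $y/m$ are bounded, and in Case B they are $O\{(y/m)^{-a-1}\}$. The chain rule shows that $g\in C^4(\mathbb R)$ and $\int|g^{(4)}|\lesssim K^Cm^{-3}$. The Euler–Maclaurin formula now gives (14).

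*Step 4: the priors.* In Case A, fix an orthonormal basis and rotate the $m$ elements in the window by a Haar matrix. The other coordinates are independent of these and have the same law under both hypotheses. In the window, $1/\lambda_j^t=r^a\{1-hx_j(t)\}$.

For small $c_1$ we have $m\le n$ and $h\asymp\sqrt{c_1m/n}$, so Theorem 2(i) applies to $B_t=\operatorname{diag}\{x_j(t)\}$. By (14), the total variation is $\lesssim K^Cm^{-2}+m^22^{-K}$. This is below $1/4$ for large $m$.

In Case B, first replace $\lambda_j^t$ by $\lambda_j^0$ for $j>j_1$. If $j_1$ is large enough, (2) and (14) persist, because $D(y)\to0$ and the series $\sum_jg(j)$ converges uniformly in $t$ and $p$. Rotate the first $j_1$ basis elements by a Haar matrix. Given the Gram matrix of these coordinates, the conditional law of the data is the same under both hypotheses. It therefore suffices to compare the laws of $\sum_{j\le j_1}\lambda_j^tg_jg_j^\top$.

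Multiply this matrix by $c_0n_*^a$. The terms with $20n<j\le n_*$ form a common independent summand and can be dropped. Theorem 2(ii) applies with $u_j=(1+x_j)/2$, and $\sum_j|\dot u_j|\lesssim\sum_ju_j\lesssim n$. The total variation is $\lesssim n^{3/2}(K^Cn^{-3}+n2^{-K})$, which tends to zero.

The statement about estimators follows from the two-point testing inequality. $\square$

PROOF OF THEOREM 2(i). Write $\tau=m^{-1}\operatorname{tr}$. For a symmetric $Z$ with $\|Z\|\le1$, put $X=UZU^\top$ and

$$\mathcal I_B(\beta)=\int\exp\{\beta m^2\tau(XB)\}\,dU.$$

Let $\langle\cdot\rangle_B$ denote expectation under the corresponding probability measure. We first show that, for an absolute constant $\beta_0>0$,

$$|\log\mathcal I_{B_0}(\beta)-\log\mathcal I_{B_1}(\beta)|\le m^2(\delta+2^{-K}),\qquad|\beta|\le\beta_0.\tag{15}$$

A *word* is a formal product $w=X^{a_1}B^{b_1}\cdots X^{a_l}B^{b_l}$ with $l\ge1$, $a_i\ge1$ and $b_i\ge0$. Its length is $l$ and its degree is $\sum b_i$. A *string* is a product of normalized traces of words, so its value has modulus at most one. The empty string has value one.

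Let $\partial_{ij}$ be differentiation along $U\mapsto e^{tA_{ij}}U$, where $A_{ij}=e_ie_j^\top-e_je_i^\top$. Then $\partial_{ij}X^k=[A_{ij},X^k]$, and for all matrices $P,Q$,

$$\sum_{i,j}(PA_{ij}Q)_{ij}=\operatorname{tr}P\operatorname{tr}Q-\operatorname{tr}(PQ^\top),\qquad\sum_{i,j}P_{ij}\operatorname{tr}(A_{ij}Q)=\operatorname{tr}\{P(Q-Q^\top)\}.$$

Consider a string $\tau(w)\Pi$, and write $w=P_kX^{a_k}Q_k$ by singling out the $k$th power of $X$. By Haar invariance, $\sum_{i,j}\partial_{ij}[w_{ij}\Pi\exp\{\beta m^2\tau(XB)\}]$ has integral zero. This expresses $\langle\tau(w)\Pi\rangle_B$ as a signed sum of expectations of four kinds of terms.

1. The terms $\tau(P_k)\tau(X^{a_k}Q_k)\Pi$ for $2\le k\le l$, and $\tau(P_kX^{a_k})\tau(Q_k)\Pi$ for $1\le k\le l$. After cyclic rearrangement, the two factors have lengths $(k-1,l-k+1)$ and $(k-1,l-k)$, respectively. Length zero stands for one of the constants $\tau(Z^{a_1})$ and $\tau(B^{b_l})$.
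2. There are $2l$ terms with coefficient $1/m$, in which $w$ is replaced by another word of length $l$.
3. For each word of length $l'$ in $\Pi$, there are $4l'$ terms with coefficient $1/m^2$, in which it is joined with $w$ into a word of length $l+l'$.
4. There are four terms with coefficient $\beta$, in which the length and the degree of $w$ increase by one.

Terms of kinds 1–3 increase neither the total length nor the total degree.

Give a word of length $l$ the weight $\rho^{2l-1}/l^2$, where $\rho\ge2$, and give a string the product of the weights of its words. All weights are at least one. Suppose that the total length is at most $K$. Relative to the weight of $\tau(w)\Pi$, the weighted sums of the absolute coefficients of the four kinds are at most

$$C/\rho,\qquad2K/m,\qquad4\rho K^3/m^2,\qquad4\rho^2|\beta|.$$

The first bound uses $\sum_{0<k<l}k^{-2}(l-k)^{-2}\le14/l^2$. Choose $\rho$ and then $m_0$ so that the first three add up to at most $1/2$. Put $\beta_0=1/(16\rho^2)$.

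Let $\Delta_k\le2$ be the supremum of $|\langle s\rangle_{B_0}-\langle s\rangle_{B_1}|/\text{weight}(s)$ over strings $s$ of total length and total degree at most $k$. The constant $\tau(B^{b_l})$ occurs in one term only, and for $k\le K$ it differs by at most $\delta$ between $B_0$ and $B_1$. Hence

$$\Delta_k\le\tfrac12\Delta_k+\delta+\tfrac14\Delta_{k+1},\qquad k\le K.$$

It follows that $\Delta_1\le4\delta+2^{1-K}$. Integrating $(\log\mathcal I_B)'=m^2\langle\tau(XB)\rangle_B$ from $0$ to $\beta$ proves (15).

Now let $W$ be the $m\times m$ sum of the outer products of the observations. Up to a common factor, the density of $P_t$ is

$$\exp\Big\{-\frac n2\sum_{k\ge2}\frac{h^k}k\operatorname{tr}B_t^k\Big\}\,\mathcal I_{B_t}(\beta),\qquad Z=\frac{W-nI}{\|W-nI\|},\quad\beta=\frac{h\|W-nI\|}{2m}.$$

With $P_0$-probability at least $1-2e^{-m}$, we have $\|W-nI\|\le C(\sqrt{nm}+nh)$. Then $\beta\le\beta_0$ if $c_0$ is small. The two exponents differ by at most $Cnh^2m(\delta+2^{-K})$, and $nh^2\le m$. On this event the log likelihood ratio is thus at most $Cm^2(\delta+2^{-K})$ in modulus. Since $e^{-m}\le2^{-K}$, the assertion follows. $\square$

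PROOF OF THEOREM 2(ii). Let $\partial$ be the symmetric matrix of derivatives on symmetric $n\times n$ matrices for which $\partial e^{\operatorname{tr}\Theta W}=\Theta e^{\operatorname{tr}\Theta W}$. Write $\partial^k$ for its $k$th matrix power.

*Step 1: a mixture representation.* Let $G$ be a standard Gaussian $N\times n$ matrix, $N\ge n$, and let $\Lambda\ge0$. The matrices $V=G(G^\top G)^{-1/2}$ and $G^\top G$ are independent. Put $\Sigma=V^\top\Lambda V$. Then $G^\top\Lambda G$ and $\Sigma^{1/2}G^\top G\Sigma^{1/2}$ have the same eigenvalues, and both laws are invariant under orthogonal conjugation. Consequently, the law of $G^\top\Lambda G$ is a mixture of the Wishart laws $\mathcal W_n(N,\Sigma)$.

In particular, the first sum in $W_t$ is a mixture of laws $\mathcal W_n(20n,\Sigma)$ with $\Sigma\ge I$.

*Step 2: derivatives of a Wishart density.* Such a law has density $p\propto(\det W)^q\exp(-\operatorname{tr}\Sigma^{-1}W/2)$, where $q=(19n-1)/2$. Extended by zero, $p$ is $n$ times continuously differentiable. We claim that, for an absolute constant $C_2$,

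$$\int\|\partial^kp\|_2\,dW\le\sqrt n\,C_2^k,\qquad k\le n.\tag{16}$$

Apply Step 1 with $N=4q+n+1=39n-1$ and with $\Lambda$ a projection of rank $20n$. It shows that $p$ is a mixture of the densities of $\mathcal W_n(N,\Omega)$, where $\Omega=\Sigma^{1/2}B\Sigma^{1/2}$ and $B=V^\top\Lambda V$. If $G_1$ consists of the selected $20n$ rows of $G$, then

$$\|\Omega^{-1}\|\le\|B^{-1}\|\le\|G\|^2/s_{\min}(G_1)^2.$$

The Gaussian bounds stated above give $\mathrm E\|\Omega^{-1}\|^{2k}\le C^k$ for $k\le n$.

The density of $\mathcal W_n(N,\Omega)$ is $\psi^2$, where $\psi\propto(\det W)^q\exp(-\operatorname{tr}\Omega^{-1}W/4)$. Thus $p\propto\psi\,e^{\operatorname{tr}AW}$ with $A=\Omega^{-1}/4-\Sigma^{-1}/2$. Let $\Theta$ have density proportional to $|\hat\psi|^2$. By Plancherel's theorem,

$$\int\Big\|\frac{\partial^kp}p\Big\|_2^2\psi^2=\int\|(\partial+A)^k\psi\|_2^2\le n\,\mathrm E(\|\Theta\|+\|A\|)^{2k}.\tag{17}$$

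Fix a unit vector $e$, and put $b=e^\top\Omega^{-1}e/4$. On every line $W+see^\top$, the function $\psi$ is a multiple of $(s-s_0)_+^q\exp(-bs)$ for some $s_0$. Hence $e^\top\Theta e$ has density proportional to $(b^2+\theta^2)^{-q-1}$, and

$$\mathrm E(e^\top\Theta e)^{2n}=b^{2n}\prod_{i=1}^n\frac{2i-1}{2q+1-2i}\le b^{2n}.$$

A $1/4$-net of the unit sphere with at most $9^n$ points now gives $(\mathrm E\|\Theta\|^{2n})^{1/(2n)}\le\frac32\|\Omega^{-1}\|$. Average (17) over $\Omega$ and apply the Cauchy–Schwarz inequality. This proves (16).

*Step 3: interpolation.* For smooth, compactly supported $f$,

$$
\frac d{dt}\mathrm Ef(W_t)=\sum_{k=1}^K\frac{(2c_0)^k}{2k}\Big(\frac d{dt}\sum_ju_j^k\Big)\mathrm E\operatorname{tr}\partial^kf(W_t)
+c_0\sum_j\dot u_j(2c_0u_j)^K\,\mathrm E\,g_j'^\top\partial^{K+1}f(W_t)g_j'.\tag{18}
$$

By Fourier inversion it suffices to check this for $f(W)=e^{i\operatorname{tr}\Theta W}$. In that case it follows from

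$$\mathrm E\{g^\top Ag\,e^{iug^\top\Theta g}\}=\operatorname{tr}\{A(I-2iu\Theta)^{-1}\}\,\mathrm Ee^{iug^\top\Theta g}$$

and the geometric expansion of the inverse, with remainder after $K$ terms.

In (18), move all derivatives onto the Wishart density $p$. If $|f|\le1$, then by (16) an expectation involving $\partial^kf$ is at most $n^{3/2}C_2^k$ in modulus. Take $c_0\le1/(4C_2)$ and integrate over $t$. $\square$

PROOF OF THEOREM 3. For (i), split $n$ curves from each sample into $k=O\{\log(2/\alpha)\}$ groups of size $\lfloor n/k\rfloor$, and take the median of the estimators from Theorem 1(i). For fixed $k$, $\varepsilon_{\lfloor n/k\rfloor,r}$ is at most a constant multiple of $\varepsilon_{n,r}$. Each median therefore has error at most $C'\varepsilon_{n,r}$ with probability at least $1-\alpha/2$. For $n<k$ the constant $r^{-a}$ has this property.

Reject $H_0$ if the logarithms of the two medians differ by more than $2C'\varepsilon_{n,r}$. Both error probabilities are at most $\alpha$ when $\Delta\ge5C'\varepsilon_{n,r}$.

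For (ii), give the larger sample the spectrum $\lambda^0$, and give the smaller sample either of the two priors of Theorem 1(ii). The two joint laws have total variation at most $1/4$. $\square$
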